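# A Lower Bound for Approximated MLC Segmentation with Interleaf Collision and Tongue-and-Groove Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In approximated MLC segmentation, a fluence matrix may be replaced by a nearby matrix that a multileaf collimator (MLC) can deliver faster. Kalinowski showed that under the interleaf collision constraint the best replacement is found by a minimum cost flow computation. We determine how far this extends when the tongue-and-groove constraint is imposed as well. If every entry is confined to at most two consecutive values, there is still a flow formulation. If every entry may change by $\pm1$, then for every $\varepsilon>0$ it is NP-hard to approximate the minimal delivery time for $n\times n$ matrices within a factor $n^{1-\varepsilon}$, whereas a factor $n$ is trivial. The lower bound persists if the algorithm may change every entry by $\gamma\log n/\log\log n$, for a constant $\gamma=\gamma(\varepsilon)>0$, and is still compared with the optimum for $\pm1$.

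**Keywords:** intensity modulated radiation therapy, multileaf collimator, tongue-and-groove constraint, hardness of approximation, minimum cost flows

## 1 Introduction

In intensity modulated radiation therapy the beam is shaped by a multileaf collimator (MLC). The field is divided into a grid of bixels, and each row has two metal leaves, one entering from the left and one from the right. In the step-and-shoot mode, the required fluence matrix $A$ is built up from finitely many leaf configurations. The total irradiation time, called the delivery time, should be small.

Two restrictions have received particular attention. The *interleaf collision constraint* (ICC) forbids a leaf to pass the opposite leaf of an adjacent row. The *tongue-and-groove constraint* (TGC) comes from the interlocking sides of the leaves. The thin strip between two vertically adjacent bixels is irradiated only while both are open, and the TGC demands that it receive the smaller of their two fluence values. For a given matrix, the minimal delivery time can be computed in polynomial time with the ICC alone [5], and with the ICC and the TGC together [10, 13].

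Engel and Kiesel [7] proposed to shorten the delivery time by changing the entries of $A$ within prescribed bounds. Under the ICC, the least achievable delivery time was determined by Kalinowski and Kiesel [12]. Kalinowski [11] then showed that minimizing the total change for a prescribed delivery time is dual to a minimum cost flow problem. For polynomially bounded data such flows can now be computed in almost linear time [6], so the main room for improvement lies in the generality of the model. Engelbeen, Fiorini and Kiesel [8] gave a flow formulation for independent rows with a minimum leaf separation, and they proved hardness when the allowed shapes are an arbitrary list given in the input. Heuristics for further dosimetric constraints appear in [14]. To our knowledge, the complexity of the approximation problem with both the ICC and the TGC has not been determined.

The ICC can be combined efficiently with either tolerances or the TGC. Our main result is that combining it with both is hard in a strong sense. For every $\varepsilon\in(0,1/2)$ there is $\gamma>0$ such that it is NP-hard to distinguish the following two cases for an $n\times n$ matrix:

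- Changes of at most $1$ per entry allow a delivery time of at most $n^{\varepsilon}$.
- Even with changes of up to $\gamma\log n/\log\log n$ per entry, the delivery time is at least $n^{1-\varepsilon}$.

So, unless P = NP, no efficient method recovers the result of [11], even if it may exceed both the tolerance and the delivery time by arbitrary constant factors. The theorem is sharp in two respects. The delivery time can always be approximated within a factor $n$, and the flow formulation does extend if each entry has at most two consecutive admissible values instead of three.

Section 2 states the problems and translates them into a condition on nested time intervals. Section 3 constructs the matrices, and Section 4 uses them to prove the lower bound. Section 5 contains the two positive results.

## 2 Problem formulation

We write $[k]=\{1,\dots,k\}$ and $[k,l]=\{k,\dots,l\}$, and $\langle R,L\rangle$ denotes a closed real interval. Logarithms are to base 2. A *bixel* is a position $u=(i,j)\in[m]\times[n]$, and $a(u)=a_{ij}$ is the corresponding entry of $A$. The bixels $(i,j)$ and $(i+1,j)$ are *vertical neighbours*. The input consists of nonnegative integer $m\times n$ matrices $\underline A\le A\le\overline A$.

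**Definition 1 (Approximation).** An integer matrix $B$ with $\underline A\le B\le \overline A$ is a *feasible approximation*, and its *total change* is $TC(B)=\sum_u|b(u)-a(u)|$. A nonnegative integer matrix $B$ with $|b(u)-a(u)|\le E$ for all $u$ is an *$E$-approximation* of $A$.

**Definition 2 (Shape matrix).** A binary matrix $S$ is a *shape matrix* if there are integers $0\le l_i<r_i\le n+1$ $(i\in[m])$ such that

1. $s_{ij}=1$ if and only if $l_i<j<r_i$, and
2. $l_i<r_{i'}$ whenever $|i-i'|=1$ (ICC).

**Definition 3 (Decomposition).** A *decomposition* of $B$ with *delivery time* $c$ is a representation $B=S^{(1)}+\dots+S^{(c)}$ by shape matrices, repetitions allowed, that satisfies the TGC: for all vertical neighbours $u,v$,
$$b(u)\le b(v)\quad\Longrightarrow\quad s^{(t)}(u)\le s^{(t)}(v)\qquad(t\in[c]).$$
The least possible $c$ is denoted by $DT(B)$.

We study the analogues of the two approximation problems in [11].

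**TG-Approx-MinDT.** Find a feasible approximation $B$ minimizing $DT(B)$.

**TG-Approx-MinTC.** Given $\tilde c$, find a feasible approximation $B$ with $DT(B)\le\tilde c$ minimizing $TC(B)$.

As in [11], we replace decompositions by two numbers per bixel.

**Definition 4 (Timetable).** A *timetable* of length $c$ for $B$ assigns to each bixel $u$ an interval $\langle R(u),L(u)\rangle$ with integer endpoints such that

- (T1) $0\le R(u)\le L(u)\le c$ and $L(u)-R(u)=b(u)$;
- (T2) $R$ and $L$ are nondecreasing from left to right in every row;
- (T3) the intervals of any two vertical neighbours are *nested*, that is, one contains the other.

The next lemma is in essence the optimality of unidirectional leaf motion from [10, 13]. We include a short proof.

**Lemma 1.** *$DT(B)\le c$ if and only if $B$ has a timetable of length $c$.*

*Proof.* Given a decomposition, put
$$L(i,j)=|\{t: l_i^{(t)}<j\}|,\qquad R(i,j)=|\{t:r_i^{(t)}\le j\}|.$$
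Then (T1) and (T2) hold. Let $u=(i,j)$ and $v=(i',j)$ be vertical neighbours with $b(u)\le b(v)$, and fix one of the shapes.

Suppose $l_i<j$. If $u$ is open, then so is $v$ by the TGC, and hence $l_{i'}<j$. If $u$ is closed, then $l_{i'}<r_i\le j$ by the ICC. Thus $L(u)\le L(v)$.

Suppose $r_{i'}\le j$. Then $u$ is closed by the TGC, and $l_i<j$ by the ICC, so $r_i\le j$. Thus $R(v)\le R(u)$, and (T3) follows.

Conversely, given a timetable, put
$$l_i^{(t)}=|\{j:L(i,j)<t\}|,\qquad r_i^{(t)}=1+|\{j:R(i,j)<t\}|\qquad(t\in[c]).$$
Nested intervals intersect, so $R(i',j)\le L(i,j)$ for $|i-i'|\le1$. This gives $l_i^{(t)}<r_{i'}^{(t)}$. By (T2), bixel $u$ is open in shape $t$ exactly when $R(u)<t\le L(u)$. So the shapes sum to $B$, and (T3) gives the TGC. ∎

For vertical neighbours $u,v$ in a timetable, (T3) implies
$$b(u)\ge b(v)\ \Rightarrow\ R(v)\ge R(u),\qquad\quad b(u)\le b(v)\ \Rightarrow\ L(v)\ge L(u).\tag{1}$$
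In particular,
$$R(v)\ge R(u)\quad\text{or}\quad L(v)\ge L(u).\tag{2}$$
When the bounds leave the order of $b(u)$ and $b(v)$ open, (2) can be a genuine choice.

**Example 1.** For $x,y\in[4]$, let
$$B(x,y)=\begin{pmatrix}0&x&4\\4&y&0\end{pmatrix}.$$
In a timetable of length 4, the two corner entries 4 force the middle column to consist of $\langle0,x\rangle$ and $\langle4-y,4\rangle$. Hence $DT(B(x,y))\le4$ if and only if $\max\{x,y\}=4$. So $B(4,2)$ and $B(2,4)$ can be delivered in time 4, but their average cannot.

## 3 A matrix that propagates delays

We construct a matrix in which delays travel along wires, and two wires can meet in a disjunction (2). The wires keep working when all entries are changed by up to $E$.

Fix positive integers $Q,N,G,E$. We call $\tau\in[0,Q]$ a *track* and $s\in[N]$ a *step*. For each step we are given a set $\Pi_s\subseteq[Q-1]$ of *active* tracks. In particular, tracks $0$ and $Q$ are never active.

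**Definition 5 (Plan).** A *plan* consists of numbers $\xi_s(\tau),\eta_s\in[0,G]$ for $s\in[0,N]$ and $\tau\in[0,Q]$, such that
$$\xi_s(\tau)=\xi_{s-1}(\tau)\qquad(s\in[N],\ \tau\notin\Pi_s).\tag{3}$$
It is *admissible* if every step $s$ with $\Pi_s\ne\emptyset$ satisfies
$$\eta_s=\eta_{s-1},\qquad\text{or}\qquad \eta_s<\eta_{s-1}\ \text{ and }\ \xi_s=\xi_{s-1}.\tag{4}$$

Every plan determines an array of intervals. Put $D=3Q$, $\Delta=G+2E$ and $c=(3D+5)\Delta$. The left endpoints will be the numbers
$$\rho_s(k)=\begin{cases}(k+1)\Delta+\xi_s(k/3)&\text{if }3\mid k,\\ (k+1)\Delta&\text{otherwise,}\end{cases}\qquad(k\in[-1,D+1]).$$
The right endpoints will be, for $k\in[0,D]$,
$$\lambda^-(k)=(D+3+k)\Delta,\qquad \lambda_s=(2D+4)\Delta+\eta_s,\qquad \lambda^+(k)=(2D+5+k)\Delta.$$
Whatever subscripts are attached to the individual terms, we have
$$0=\rho(-1)<\dots<\rho(D+1)<\lambda^-(0)<\dots<\lambda^-(D)<\lambda<\lambda^+(0)<\dots<\lambda^+(D)=c,\tag{5}$$
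and consecutive terms differ by at least $\Delta-G=2E$.

*Columns.* From left to right, the columns form groups $Z_0,M_1,Z_1,\dots,M_N,Z_N$. The group $Z_s$ consists of columns $z_s(0),z_s(3),\dots,z_s(D)$, in this order. The group $M_s$ has one column $g_s(\tau)$ for each $\tau\in\Pi_s$, in decreasing order of $\tau$.

*Rows.* From top to bottom, there are a row $h_0$, block 1, a row $h_1$, …, block $N$, and a row $h_N$. Block $s$ contains rows for the tracks $Q,Q-1,\dots,0$, in this order, and each of these rows has a *type* $(p,q)$:

- An inactive track $\tau$ has one row, of type $(3\tau,3\tau)$.
- An active track $\tau$ has an upper row of type $(3\tau,3\tau+1)$ and a lower row of type $(3\tau-1,3\tau)$.

Both $p$ and $q$ decrease strictly from $D$ to $0$ down the block, and both take every multiple of 3 in this range.

*Intervals.* Row $h_s$ contains
$$\langle\rho_s(-1),\lambda_s\rangle\ \text{ left of }Z_s,\qquad \langle\rho_s(k),\lambda_s\rangle\ \text{ in column }z_s(k),\qquad\langle\rho_s(D+1),\lambda_s\rangle\ \text{ right of }Z_s.$$
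A row of type $(p,q)$ in block $s$ contains
$$\begin{aligned}
&\langle\rho_{s-1}(\min\{p,k\}),\ \lambda^-(\max\{p,k\})\rangle&&\text{in column }z_{s-1}(k),\\
&\langle\rho_{s}(\max\{q,k\}),\ \lambda^+(\min\{q,k\})\rangle&&\text{in column }z_{s}(k).
\end{aligned}$$
To the left of $Z_{s-1}$ it repeats its interval from column $z_{s-1}(0)$, and to the right of $Z_s$ it repeats its interval from column $z_s(D)$. In column $g_s(\tau)$ it contains
$$\begin{aligned}
&\langle\rho_s(q),\lambda_{s-1}\rangle&&\text{if it lies above both rows of }\tau,\\
&\langle\rho_{s-1}(3\tau),\lambda_{s-1}\rangle&&\text{if it is the upper row of }\tau,\\
&\langle\rho_{s}(3\tau),\lambda_{s}\rangle&&\text{if it is the lower row of }\tau,\\
&\langle\rho_{s-1}(p),\lambda_{s}\rangle&&\text{if it lies below both rows of }\tau.
\end{aligned}$$
The two bixels of column $g_s(\tau)$ in the rows of $\tau$ form a *gate*.

**Example 2.** For $Q=2$, $\Pi_s=\{1\}$ and the zero plan, the intervals around block $s$ are as follows, in units of $\Delta$. The gate is in bold.

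| | $z_{s-1}(0)$ | $z_{s-1}(3)$ | $z_{s-1}(6)$ | $g_s(1)$ | $z_s(0)$ | $z_s(3)$ | $z_s(6)$ |
|---|---|---|---|---|---|---|---|
| $h_{s-1}$ | 1, 16 | 4, 16 | 7, 16 | 8, 16 | 8, 16 | 8, 16 | 8, 16 |
| type (6,6) | 1, 15 | 4, 15 | 7, 15 | 7, 16 | 7, 17 | 7, 20 | 7, 23 |
| type (3,4) | 1, 12 | 4, 12 | 4, 15 | **4, 16** | 5, 17 | 5, 20 | 7, 21 |
| type (2,3) | 1, 11 | 3, 12 | 3, 15 | **4, 16** | 4, 17 | 4, 20 | 7, 20 |
| type (0,0) | 1, 9 | 1, 12 | 1, 15 | 1, 16 | 1, 17 | 4, 17 | 7, 17 |
| $h_s$ | 0, 16 | 0, 16 | 0, 16 | 0, 16 | 1, 16 | 4, 16 | 7, 16 |

**Lemma 2.** *The array of an admissible plan is a timetable of length $c$ for the matrix of its interval lengths.*

*Proof.* Condition (T1) follows from (5), and so does (T2) for the rows $h_s$.

Consider a row of type $(p,q)$ in block $s$. Up to the end of $Z_{s-1}$, its endpoints are nondecreasing and at most $\rho_{s-1}(p)$ and $\lambda^-(D)$, respectively. From the start of $Z_s$, they are nondecreasing and at least $\rho_s(q)$ and $\lambda^+(0)$. Within $M_s$ the gates move downwards as we go right. So the left endpoint can only change from $\rho_{s-1}(p)$ to $\rho_s(q)$, and the right endpoint only from $\lambda_s$ to $\lambda_{s-1}$.

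We have $\rho_{s-1}(p)\le\rho_s(q)$, by (5) if $p<q$ and by (3) if $p=q$. If $M_s$ is nonempty, then $\lambda_s\le\lambda_{s-1}$ by (4). This proves (T2).

For (T3), note that two intervals with a common left endpoint or a common right endpoint are nested. There are three kinds of consecutive rows.

*Two rows of block $s$, of types $(p,q)$ and $(p',q')$.* No multiple of 3 lies strictly between $p'$ and $p$. So in column $z_{s-1}(k)$, either $k\le p'$ and the left endpoints agree, or $k\ge p$ and the right endpoints agree. The same argument with $q,q'$ applies to $z_s(k)$, with the roles of the endpoints exchanged. This also covers the repeated intervals. In column $g_s(\tau)$ the right endpoints agree, except possibly at the gate. There one of the two endpoints agrees by (4).

*Row $h_{s-1}$ and the top row of block $s$.* Left of $Z_{s-1}$, the interval $\langle0,\lambda_{s-1}\rangle$ contains the one below it. In $Z_{s-1}$ the left endpoints agree. Further right, the top row has left endpoint $\rho_s(D)$ and right endpoint at least $\lambda_{s-1}$, so its interval contains that of $h_{s-1}$.

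*The bottom row of block $s$ and row $h_s$.* Left of $Z_s$, the bottom row has right endpoint at most $\lambda_s$, so its interval lies in $\langle0,\lambda_s\rangle$. In $Z_s$ the left endpoints agree. Further right, $\langle\rho_s(D),\lambda^+(0)\rangle$ contains the interval of $h_s$. ∎

Now fix a plan $(\bar\xi,\bar\eta)$, not necessarily admissible, which we call *nominal*. Let $\langle\bar R(u),\bar L(u)\rangle$ be its array, and define the fluence matrix $A$ by
$$a(u)=\bar L(u)-\bar R(u).$$
Put
$$\alpha_s(\tau)=\bar\xi_{s-1}(\tau)-\bar\xi_s(\tau),\qquad\beta_s=\bar\eta_{s-1}-\bar\eta_s.$$

**Lemma 3.** *If there is an admissible plan $(\xi,\eta)$ for which all differences $\xi_s(\tau)-\bar\xi_s(\tau)$ and $\eta_s-\bar\eta_s$ lie in $\{0,1\}$, then $A$ has a $1$-approximation $B$ with $DT(B)\le c$.*

*Proof.* Each endpoint in the array of $(\xi,\eta)$ exceeds the nominal one by 0 or 1. So each length differs from $a(u)$ by at most 1. Apply Lemmas 2 and 1. ∎

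The next lemma goes in the opposite direction, and it applies to the much larger tolerance $E$.

**Lemma 4.** *For every $E$-approximation $B$ of $A$, there are numbers $x_s(\tau)$ and $y_s$ $(s\in[0,N],\ \tau\in[0,Q])$ with the following properties.*

1. *If $\tau\notin\Pi_s$, then $x_s(\tau)\ge x_{s-1}(\tau)$.*
2. *If $\tau\in\Pi_s$, then $x_s(\tau)\ge x_{s-1}(\tau)+\alpha_s(\tau)$ or $y_s\ge y_{s-1}+\beta_s$.*
3. *$|y_s-x_s(0)|\le E$ and $x_s(\tau)\ge x_s(0)-2E$. For $s<N$, also $x_s(\tau)\le x_{s+1}(0)+2E$.*
4. *$DT(B)\ge x_N(0)-x_0(0)$.*

*Proof.* Take a timetable for $B$ of length $DT(B)$. Call $R(u)-\bar R(u)$ the *$R$-delay* of $u$, and $L(u)-\bar L(u)$ its *$L$-delay*. The two delays of a bixel differ by $|b(u)-a(u)|\le E$. Define
$$x_s(\tau)=R\text{-delay of }(h_s,z_s(3\tau)),\qquad y_s=L\text{-delay of }(h_s,z_s(0)).$$

Let $v$ lie directly below $u$. If $\bar R(v)=\bar R(u)$ and $\bar L(v)\le\bar L(u)-2E$, then $a(u)\ge a(v)+2E$. Hence $b(u)\ge b(v)$, and $R(v)\ge R(u)$ by (1). Similarly, if $\bar L(v)=\bar L(u)$ and $\bar R(v)\le\bar R(u)-2E$, then $L(v)\ge L(u)$. Reading off the nominal intervals and using (5), we obtain the following wires in block $s$.

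- (W1) In column $z_{s-1}(3\tau)$, from $h_{s-1}$ down to the row with $p=3\tau$, $\bar R$ is constant and $R$ is nondecreasing.
- (W2) In the same column, from that row down to the bottom row of the block, $\bar L$ is constant and $L$ is nondecreasing.
- (W3) In column $z_s(3\tau)$, from the row with $q=3\tau$ down to $h_s$, $\bar R$ is constant and $R$ is nondecreasing.
- (W4) In column $g_s(\tau)$, $L$ is nondecreasing from $h_{s-1}$ down to the upper bixel of the gate, and also from the lower bixel of the gate down to $h_s$.

By (T2), both $R$ and $L$ are also nondecreasing when we move right along a row.

*Property 1.* Follow (W1), move right along the row of $\tau$, and follow (W3). The values of $\bar R$ at the two ends agree by (3).

*Property 2.* Let $u$ and $v$ be the upper and lower bixel of the gate in column $g_s(\tau)$. By (W1), (W3) and (T2),
$$R(h_{s-1},z_{s-1}(3\tau))\le R(u),\qquad R(v)\le R(h_s,z_s(3\tau)).$$
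By (W4) and (T2),
$$L(h_{s-1},z_{s-1}(0))\le L(u),\qquad L(v)\le L(h_s,z_s(0)).$$
Now apply (2) and subtract the nominal values.

*Property 3.* The first inequality compares the two delays of a single bixel. Since $\bar L$ is constant along $h_s$, the $L$-delay of $(h_s,z_s(3\tau))$ is at least $y_s$. Therefore $x_s(\tau)\ge y_s-E\ge x_s(0)-2E$.

For the last inequality, work in block $s+1$. At the end of (W1) the $R$-delay is at least $x_s(\tau)$, so the $L$-delay is at least $x_s(\tau)-E$. By (W2) the same bound holds for the $L$-delay in the bottom row, where the $R$-delay is therefore at least $x_s(\tau)-2E$. Move right to column $z_{s+1}(0)$ and follow (W3). On this last part $\bar R$ is constant, because track 0 is inactive. Hence $x_{s+1}(0)\ge x_s(\tau)-2E$.

*Property 4.* Since $\bar\xi_N(0)=\bar\xi_0(0)$, the number $x_N(0)-x_0(0)$ is the difference of two values of $R$. ∎

## 4 A lower bound for the problem TG-Approx-MinDT

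We use two standard results.

- There is a constant $\kappa>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least a fraction $\kappa$ of the clauses [4]. We call the latter formulas *$\kappa$-unsatisfiable*.
- For every square number $\mu$ there is an explicit 8-regular multigraph on $\mu$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2<8$ [9, Theorem 8.2]. By the expander mixing lemma [9, Lemma 2.5], a fixed power of it is a $d$-regular multigraph $\Gamma$, with $d=d(\kappa)$, in which any two sets of at least $\kappa\mu/2$ vertices are joined by an edge.

Let $\Phi$ be a formula with $\mu$ clauses and $\nu\le3\mu$ variables, where each clause has at most three literals, on distinct variables. By repeating all clauses equally often, we may assume that $\mu$ is a large square. We identify the clauses with the vertices of $\Gamma$. The following use of walks in expanders goes back to [2, 3].

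**Lemma 5.** *If $F_1,\dots,F_H$ are sets of at least $\kappa\mu$ clauses each, then $\Gamma$ has a walk $C_1,\dots,C_H$ with $C_i\in F_i$ for all $i$.*

*Proof.* Let $U_1=F_1$, and let $U_{i+1}$ be the set of clauses in $F_{i+1}$ with a neighbour in $U_i$. No edge joins $U_i$ to $F_{i+1}\setminus U_{i+1}$. So $|U_i|\ge\kappa\mu/2$ implies $|F_{i+1}\setminus U_{i+1}|<\kappa\mu/2$, and hence $|U_{i+1}|\ge\kappa\mu/2$. Thus $U_H\neq\emptyset$. ∎

Let $E$ and $K$ be positive integers to be chosen later, and put
$$H=4E+1,\qquad G=\nu H^2.$$
We now specify the data for Section 3.

*Steps.* The steps form $K$ identical *rounds*. A round begins with the *test steps*
$$(i,X,j,\sigma)\in[H]\times[\nu]\times[H]\times\{0,1\}$$
in lexicographic order, and ends with two *reset steps*. Thus $N=K(2\nu H^2+2)$. A test step should be thought of as the $j$-th opportunity to give the value $\sigma$ to variable $X$ in the $i$-th copy of $\Phi$.

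*Tracks.* There is one track $\tau\in[Q-1]$ for each choice of

- a walk $C_1,\dots,C_H$ in $\Gamma$, and
- an index $j(i,X)\in[H]$ for every $i\in[H]$ and every variable $X$ of $C_i$.

Hence
$$Q-1\le\mu\, d^{H-1}H^{3H}.\tag{6}$$
This track is active in precisely those test steps $(i,X,j(i,X),\sigma)$ for which $X$ occurs in $C_i$ and the value $\sigma$ falsifies its literal in $C_i$. All tracks in $[Q-1]$ are active in the first reset step, and none is active in the second.

*Nominal plan.* At the start of each round, all values $\bar\xi(\tau)$ and $\bar\eta$ equal $G$. They change only as follows.

- The value $\bar\eta$ drops by 1 in every test step with $\sigma=0$.
- For each $\tau\in[Q-1]$ and $i\in[H]$, the value $\bar\xi(\tau)$ drops by 1 in the first test step $(i,\cdot,\cdot,\cdot)$ in which $\tau$ is active.
- The first reset step restores all $\bar\xi(\tau)$ to $G$, and the second restores $\bar\eta$ to $G$.

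All values stay in $[0,G]$, and (3) holds. Let $A$ be the resulting matrix.

**Lemma 6.** *If $\Phi$ is satisfiable, then $A$ has a $1$-approximation $B$ with $DT(B)\le c$.*

*Proof.* Let $f$ be a satisfying assignment. Call a test step $(i,X,j,\sigma)$ *chosen* if $f(X)=\sigma$. Define a plan that agrees with the nominal one for $s=0$ and at all reset steps, and that evolves in the test steps as follows.

- In a chosen step, $\eta_s=\bar\eta_s$ and $\xi_s=\xi_{s-1}$.
- In any other test step, $\eta_s=\eta_{s-1}$ and $\xi_s(\tau)=\bar\xi_s(\tau)$ for $\tau\in\Pi_s$. Inactive tracks keep their values.

Every value is a current or earlier nominal value, so it lies in $[0,G]$.

Consider two consecutive steps $(i,X,j,0)$ and $(i,X,j,1)$, and suppose that $\eta-\bar\eta=0$ before them. This difference is 0 or 1 after the first step. It is 0 after the second, because one of the two steps is chosen and $\bar\eta$ does not change in the second.

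Next consider a track $\tau\in[Q-1]$ and its at most three active test steps with a fixed $i$. Suppose that $\xi(\tau)-\bar\xi(\tau)=0$ before them. The nominal value drops only in the first of these steps, so the difference never exceeds 1. Since $f$ satisfies $C_i$, one of the steps is not chosen, and from that step on the difference is 0.

By induction, all differences lie in $\{0,1\}$, and they vanish at the end of the test steps of each round. In particular, (3) holds in the reset steps as well.

It remains to check (4). In a chosen step we have $\eta_s=\bar\eta_s\le\bar\eta_{s-1}\le\eta_{s-1}$ and $\xi_s=\xi_{s-1}$. In the other test steps and in the first reset step we have $\eta_s=\eta_{s-1}$. The second reset step has no active track. So the plan is admissible, and Lemma 3 applies. ∎

**Lemma 7.** *If $\Phi$ is $\kappa$-unsatisfiable, then every $E$-approximation $B$ of $A$ has $DT(B)\ge K$.*

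*Proof.* Take the numbers from Lemma 4. Consider a round with steps $s_0+1,\dots,s_1$, and put $\theta=x_{s_0}(0)$ and $\theta'=x_{s_1}(0)$. By property 4, it suffices to show that $\theta'\ge\theta+1$.

By property 1, $x_s(0)$ is nondecreasing in $s$. So property 3 gives
$$\theta-2E\le x_s(\tau)\le\theta'+2E,\qquad \theta-E\le y_s\le\theta'+E\qquad(s_0\le s<s_1).$$
It is therefore enough to show that $y$, or some $x(\tau)$, increases by at least $H=4E+1$ over a stretch of consecutive test steps.

Call a test step $s$ *blocked* if $y_s<y_{s-1}+\beta_s$. Suppose that for some pair $(i,X)$, none of the $2H$ consecutive steps $(i,X,\cdot,\cdot)$ is blocked. Their values $\beta_s$ sum to $H$, so $y$ increases by at least $H$, and we are done.

Otherwise, select for each pair $(i,X)$ a blocked step $(i,X,j(i,X),f_i(X))$. This defines assignments $f_1,\dots,f_H$, each of which falsifies at least $\kappa\mu$ clauses. By Lemma 5 there is a walk $C_1,\dots,C_H$ such that $f_i$ falsifies $C_i$ for every $i$. Let $\tau$ be the track given by this walk and the selected indices $j(i,X)$.

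Every test step in which $\tau$ is active is one of the selected steps, and hence is blocked. By properties 1 and 2,
$$x_s(\tau)\ge x_{s-1}(\tau)+\alpha_s(\tau)$$
in every test step of the round. These values $\alpha_s(\tau)$ sum to $H$, as required. ∎

We now choose the parameters. Fix $\varepsilon\in(0,1/2)$ and let
$$E=\lceil\log\mu/\log\log\mu\rceil.$$
Then $H\log H=O(\log\mu)$, so $Q$ is polynomial in $\mu$ by (6). The number
$$W=\max\{\mu,\ c,\ (2\nu H^2+3)(2Q+1)\}$$
is therefore polynomial in $\mu$, and it does not depend on $K$. Put $K=W^{\lceil1/\varepsilon\rceil}$.

The matrix $A$ has at most $n=(N+1)(2Q+1)$ rows and at most $n$ columns. Repeat its last row and its last column until it has size $n\times n$. Lemma 6 remains valid, because we can extend the timetable in the same way. Lemma 7 remains valid, because we can restrict a timetable to the original bixels.

Since $K\le n\le KW$, we have $W\le n^\varepsilon$, and consequently
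$$c\le n^\varepsilon,\qquad K\ge n/W\ge n^{1-\varepsilon}.$$
All entries of $A$ are at most $c$. Finally, $\mu\le n\le\mu^{C}$ for a constant $C=C(\varepsilon)$. So the construction takes polynomial time, and $E\ge C^{-1}\log n/\log\log n$. This establishes our main result.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is $\gamma>0$ such that, under the ICC and the TGC, it is NP-hard to distinguish the following two cases for a nonnegative integer $n\times n$ matrix $A$ with entries at most $n^\varepsilon$.*

*(a) Some $1$-approximation $B$ of $A$ has $DT(B)\le n^\varepsilon$.*

*(b) Every $(\gamma\log n/\log\log n)$-approximation $B$ of $A$ has $DT(B)\ge n^{1-\varepsilon}$.*

**Corollary 1.** *Fix an integer $\delta\ge1$ and $\varepsilon\in(0,1)$, and consider $n\times n$ instances with the bounds $\underline a(u)=\max\{0,a(u)-\delta\}$ and $\overline a(u)=a(u)+\delta$. Unless P = NP, no polynomial time algorithm*

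1. *approximates **TG-Approx-MinDT** within a factor $n^{1-\varepsilon}$, or*
2. *finds, for every feasible instance of **TG-Approx-MinTC**, a feasible approximation with delivery time at most $n^{1-\varepsilon}\tilde c$, whatever its total change.*

*For some $\gamma=\gamma(\varepsilon)>0$, both statements remain true if the output may be any $(\gamma\log n/\log\log n)$-approximation of $A$.*

*Proof.* Use the instances of Theorem 1 for $\varepsilon/3$, with $\tilde c=c$ in the second statement. We may assume that $\delta\le\gamma\log n/\log\log n$. In case (a), such an algorithm returns a $(\gamma\log n/\log\log n)$-approximation with delivery time at most $n^{1-2\varepsilon/3}$. In case (b) none exists. Running the algorithm for its polynomial time bound and checking its output therefore distinguishes the two cases. ∎

The corollary includes the tolerance $\delta=2$ used in the experiments of [11]. If one only wants Theorem 1 with an arbitrary constant $E$ in place of $\gamma\log n/\log\log n$, then the reduction can start from ordinary 3-SAT and needs no expander: use all $\mu^H$ sequences of clauses instead of the walks.

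## 5 What remains tractable

We first show that the exponent in Corollary 1 cannot be improved. Let $h$ be the largest entry of $\underline A$. Every feasible approximation has delivery time at least $h$. On the other hand, the intervals
$$\langle(j-1)h,\ (j-1)h+\underline a_{ij}\rangle\qquad((i,j)\in[m]\times[n])$$
form a timetable of length $nh$ for $\underline A$. This gives the following bound.

**Proposition 1.** *For arbitrary bounds, $B=\underline A$ solves **TG-Approx-MinDT** within a factor $n$.*

Next we show that three admissible values per entry are necessary for hardness. Suppose that $\overline a(u)-\underline a(u)\le1$ for all $u$. We express (T3) for vertical neighbours $u,v$ by difference constraints.

If $\overline a(u)\le\underline a(v)$, then $b(u)\le b(v)$, and (T3) is equivalent to
$$R(v)\le R(u),\qquad L(u)\le L(v).\tag{7}$$
The case $\overline a(v)\le\underline a(u)$ is symmetric. In the only remaining case, both bixels have the same set $\{k,k+1\}$ of admissible values. We claim that (T3) is then equivalent to
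$$k\le L(u)-R(v)\le k+1,\qquad k\le L(v)-R(u)\le k+1.\tag{8}$$
If the intervals are nested, both differences lie between the two interval lengths, so (8) holds. If they are not nested, we may assume $R(u)<R(v)$ and $L(u)<L(v)$. By integrality, $L(v)-R(u)\ge L(u)-R(v)+2$, which violates (8).

So the timetables of length $\tilde c$ for feasible approximations are the integer solutions of $O(mn)$ difference constraints with integer right-hand sides. These are (T2), (7), (8), and
$$0\le R(u),\qquad L(u)\le\tilde c,\qquad \underline a(u)\le L(u)-R(u)\le\overline a(u).$$
The total change is $\sum_u|L(u)-R(u)-a(u)|$.

We dualize as in [11]. The network has a node for each variable and one for the constant 0. A constraint $w-w'\le\ell$ gives an arc $w'\to w$ of cost $\ell$ and infinite capacity. Each term of the objective gives two arcs of capacity 1, namely $R(u)\to L(u)$ of cost $a(u)$ and $L(u)\to R(u)$ of cost $-a(u)$.

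The instance is infeasible exactly when the arcs of infinite capacity contain a negative cycle. Otherwise, shortest path distances in the residual network of a minimum cost circulation give an optimal integer solution [1]. The network has $O(mn)$ nodes and arcs, so Orlin's algorithm [15] takes time $O((mn)^2\log^2(mn))$.

For **TG-Approx-MinDT** we drop the constraints $L(u)\le\tilde c$. The Bellman–Ford algorithm finds the componentwise least solution of the remaining system in time $O((mn)^2)$, and this solution minimizes $\max_u L(u)$. We have shown the following.

**Theorem 2.** *If $\overline a(u)-\underline a(u)\le1$ for all bixels $u$, then **TG-Approx-MinTC** is dual to a minimum cost flow problem with $O(mn)$ nodes and arcs. In this case an optimal approximation and a timetable for it can be computed in time $O((mn)^2\log^2(mn))$, for both **TG-Approx-MinTC** and **TG-Approx-MinDT**.*

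## 6 Summary and discussion

Under the ICC and the TGC, the complexity of approximated MLC segmentation changes abruptly with the width of the tolerance intervals. Width one, which covers rounding a real fluence matrix up or down, still admits a flow formulation. At width two, the trivial approximation factor $n$ for the delivery time is optimal up to a factor $n^{\varepsilon}$, unless P = NP. Exceeding the tolerance by a constant factor does not help.

Once it is decided for each pair of vertical neighbours which of them receives more fluence, (7) applies and the rest is a flow problem. The whole difficulty therefore lies in these decisions. Our bounds are asymptotic worst-case statements, and they do not exclude good heuristics for making the decisions on clinical matrices.

We leave two questions open.

1. Is $\log n/\log\log n$ the right order for the additional tolerance? In our construction it comes from the factor $H^{3H}$ in (6), and we do not know a matching algorithm.
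2. How well can the total change be approximated when there are no bounds on the entries? Feasibility is then trivial, and Corollary 1 does not apply.
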